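# What Behavior Characterizes Symbolic Probability?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which finite records of choice can be explained by symbolic probability (SP) when the support structure is itself unknown. The question comes from Giang and Sandilya [15]. We allow every commutative semiring with conditionals, so supports may be partially ordered and division need not exist. We show that a list of weak and strict preferences has an SP explanation exactly when it is the unanimous verdict of a finite committee of numerical agents. These agents compute expected utility in floating-point arithmetic with gradual underflow, and their mantissas, if they have any, are real numbers with nilpotent corrections. Records that also assert incomparability can escape every such committee, and we give an exact criterion that covers them as well. Finally, we prove that deciding whether a record has an SP explanation is EXPSPACE-complete. Giving up numbers therefore leaves coherence decidable but makes it provably harder to check.

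## 1 Introduction

Darwiche and Ginsberg [8] introduced symbolic probability so that an agent could add, multiply and condition degrees of belief without treating them as numbers. Its instances include probability, propositional logic, disbelief ranks, possibility and objections. Giang and Sandilya [15] supplied a decision theory. Given an SP structure, their postulates make the agent evaluate an act by a *binary utility*, a pair of supports for gain and for loss.

Their paper ends with the reverse question: which behavior characterizes SP? This question must be answered before SP can be used for elicitation. An observer sees finitely many choices and knows neither the agent's beliefs and utilities nor the algebra in which they are expressed. We answer the question for arbitrary finite records, with no assumption of richness, continuity or completeness. Theorem 1 represents weak and strict preferences by committees of numerical agents. Theorem 2 gives a necessary and sufficient condition for general records, including full preference tables with incomparable acts. Theorem 3 determines the complexity of the test. The step that makes this possible is Lemma 3: any finite calculation with bounded subtraction-free rational functions can be reproduced in every SP calculus, even one without division.

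Section 2 fixes the class of calculi and introduces the numerical ones. Section 3 proves the representation theorem. Section 4 treats incomparability and complexity. Earlier work is compared in Section 5, and Section 6 concludes.

A few conventions are used throughout. We write $+,\cdot,0,1,\le$ for the symbols $\oplus,\otimes,\bot,\top,\le_\oplus$ of [15]. The best, neutral and worst prizes are $\sharp,\natural,\flat$. Weak preference given an event $E$ is $\triangleright_E$. The letter $N$ denotes a sufficiently large positive integer, which may change from one occurrence to the next.

## 2 Symbolic probability

We use Weng's semiring formulation of SP [24], together with his condition $E_2$. A *calculus* is a commutative semiring that satisfies

(C) For all $\alpha,\beta$ there are $\mu,\nu$ with $\mu+\nu=1$, $\alpha=(\alpha+\beta)\mu$ and $\beta=(\alpha+\beta)\nu$.

This says that conditional supports exist. They need not be unique. We write $\alpha\le\beta$ if $\beta=\alpha+\gamma$ for some $\gamma$. The *supports* are the elements $\alpha\le1$, and a *distribution* is a finite family of supports with sum $1$.

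Examples are standard and nonstandard probability, ranks, possibility with either product or minimum, and Boolean algebras of objections. Direct products of calculi are calculi, so sets of probabilities are covered too.

In [15] the sum is partial. This makes no difference if independent supports can always be multiplied and there is a fair coin, $\gamma\oplus\gamma=\top$. In that case $\gamma\alpha\oplus\gamma\beta$ is always defined, and multiplication by $\gamma$ is injective because $\alpha=\gamma\alpha\oplus\gamma\alpha$. The fractions $\alpha/\gamma^k$ then form a calculus, and (C) shows that its supports are the original ones.

**Lemma 1** *In any calculus:*

(i) *$\le$ is a partial order;*

(ii) *if $1\le N\alpha$, then $\alpha$ is invertible;*

(iii) *if $\alpha+\gamma=\beta+\gamma$, $\gamma\le N\alpha$ and $\gamma\le N\beta$, then $\alpha=\beta$.*

**Proof:** (i) Suppose $\alpha+\beta+\gamma=\alpha$, and apply (C) to $\beta,\gamma$. Then $\alpha+\beta=(\alpha+\beta+\gamma)\mu+\alpha\nu=\alpha$. This gives antisymmetry.

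(ii) Write $N\alpha=1+\gamma$ and apply (C) to $1,\gamma$.

(iii) Induction gives $N\alpha+\gamma=N\beta+\gamma$. Since $\gamma$ is a summand of $N\alpha$, we get $2N\alpha=N\beta+N\alpha$. By symmetry this equals $2N\beta$, and $2N$ is invertible by (ii). ∎

We now describe the numerical calculi. Let $A=\mathbb R\oplus\mathfrak m$ be a finite-dimensional commutative real algebra with $\mathfrak m$ a nilpotent ideal. Let $A^+$ consist of the elements with positive real part. We also allow $A=A^+=\{0\}$. Fix $\tau\in\mathfrak m$ and an integer $K\ge0$.

A *floating-point number* is a formal expression $t^ka$ with exponent $k\in\mathbb N$ and mantissa $a\in A^+$. One may think of $t$ as a small radix and of $\tau$ as its value inside a mantissa. The operations are

$$t^ka\cdot t^lb=t^{k+l}(ab),\qquad t^ka+t^lb=t^k(a+\tau^{l-k}b)\quad(k\le l).$$

Small numbers lose precision by *gradual underflow*:

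$$t^ka=t^lb\quad\text{if } k,l\ge K\text{ and }\tau^{k-K}a=\tau^{l-K}b. \tag{1}$$

Both operations respect this identification, and the numbers with $k\ge K$ and $\tau^{k-K}a=0$ form the zero element. Condition (C) holds by subtracting exponents and dividing mantissas. We call the result the *floating-point calculus* $F(A,\tau,K)$. For $K=0$ it is the subsemiring $\{\tau^ka\}$ of $A$.

| Calculus | Meaning |
|---|---|
| $F(\mathbb R,0,0)$ | standard probability |
| $F(0,0,1)$ | propositional logic |
| $F(0,0,K)$ | ranks, where rank $K$ or more counts as impossible |
| $F(\mathbb R,0,K)$ | leading terms of infinitesimal probabilities, up to order $K$ |

Table 1: Familiar floating-point calculi

Two examples show that SP excludes some behavior and permits some that is new. First, no calculus yields the Ellsberg preferences. If Red is at least as supported as White, then Red-or-Black is at least as supported as White-or-Black, and Lemma 1(i) forbids the opposite strict preference. The order displayed for this example in [15] therefore cannot be the one induced by an associative sum.

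Second, toss a coin twice, independently, with supports $\alpha$ for heads and $\beta$ for tails. If these are comparable, say $\alpha=\beta+\gamma$, then $\alpha^2+\beta^2=2\alpha\beta+\gamma^2$. Agreement of the tosses is then at least as supported as disagreement. The same follows in every product of totally ordered calculi. Now take $A=\mathbb R[\varepsilon]/(\varepsilon^3)$, $\tau=-\varepsilon^2$, $K=0$ and $\alpha,\beta=(1\pm\varepsilon)/2$. Here $2\alpha\beta=\alpha^2+\beta^2+\tau$, so this agent strictly prefers to bet on disagreement.

## 3 Explaining choices by symbolic probability

As in [15], the worlds form a finite product $\mathcal H\times\mathcal R$ of horse and roulette outcomes. An act assigns a prize to each world, and multi-stage acts are reduced to this form. A *bet* on an event pays $\sharp$ on that event and $\natural$ elsewhere.

A *record* is a Boolean combination of statements $a\triangleright_Eb$, where $a,b$ are acts and $\emptyset\ne E\subseteq\mathcal H$. Every record includes the strict preference of $\sharp$ to $\natural$. An *explanation* consists of a calculus and the following data.

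(X1) A distribution $\Psi$ on $\mathcal R$.

(X2) A distribution $\Phi_E$ on $E$, for $E=\mathcal H$ and for each conditioning event of the record, with $\Phi_E(\omega)=\Phi_E(E')\Phi_{E'}(\omega)$ for $\omega\in E'\subseteq E$.

(X3) For each prize $o$, a pair $u(o)$ of supports with sum at most $1$, where $u(\sharp)=\langle1,0\rangle$, $u(\natural)=\langle0,0\rangle$ and $u(\flat)=\langle0,1\rangle$.

The binary utility of an act is

$$u_E(a)=\sum_{\omega\in E}\sum_{\omega'\in\mathcal R}\Phi_E(\omega)\Psi(\omega')\,u(a(\omega,\omega')).$$

The statement $a\triangleright_Eb$ means that $u_E(a)$ is at least $u_E(b)$ in the first component and at most $u_E(b)$ in the second. An explanation must make the record true.

Each such statement is a pair of inequalities between polynomials, with natural coefficients, in unknown supports. An asserted inequality becomes an equation when one more unknown support is added as a slack. Our task is thus to find the consequences of a finite system of equations in unknown supports $\alpha_1,\dots,\alpha_n$. We shall do so inside one calculus of rational functions.

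Let $\mathcal G$ be the set of quotients of nonzero polynomials in $\mathbb N[x_1,\dots,x_n]$. For $w\in\mathbb R^n$ and a polynomial $f$, let $\operatorname{ord}_wf$ be the least value of $w\cdot m$ over the monomials $x^m$ of $f$. Extend this to quotients by subtraction, and put $\operatorname{ord}_w0=\infty$. We write $\operatorname{ord}f$ for the resulting function of $w$. The set $\Lambda=\{\operatorname{ord}f:f\in\mathcal G\}$ consists of continuous piecewise linear functions. It contains the integral linear forms and is closed under $+,-,\min$ and $\max$. Define

$$\mathcal B=\{f/h:\ f\in\mathbb Q[x],\ 0\ne h\in\mathbb N[x],\ \operatorname{ord}(f/h)\ge0\},\qquad\mathcal P=(\mathcal G\cap\mathcal B)\cup\{0\}.$$

Then $\mathcal B$ is a ring and $\mathcal P$ is a calculus. The unknown $\alpha_j$ is represented in $\mathcal P$ by the support $\xi_j=x_j/(1+x_j)$.

A *point* is a pair $(w,c)\in\mathbb Z^n\times\mathbb R_{>0}^n$. Put $f^w=f(t^{w_1}y_1,\dots,t^{w_n}y_n)$. Let $O_c$ be the local ring of real rational functions of $(t,y)$ that are regular at $(0,c)$, and let $O_c^+$ consist of those that are positive there. For $f\in\mathcal G$ we have $f^w\in t^{\operatorname{ord}_wf}O_c^+$. For $f\in\mathcal B$ we have $f^w\in O_c$, and we call $f^w(0,c)$ the *value* of $f$ at the point.

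**Lemma 2**

(i) *If $f\in\mathcal B$, then $N\pm f\in\mathcal P$. Hence $\mathcal B=\mathcal P-\mathcal P$, and $f\le Nf'$ holds for $f,f'\in\mathcal P$ with $\operatorname{ord}f\ge\operatorname{ord}f'$.*

(ii) *If $f\in\mathcal B$ has positive value at every point, then $f,1/f\in\mathcal P$.*

(iii) *The joint values of finitely many elements of $\mathcal B$ form a compact set.*

(iv) *Let $\eta,\eta'\in\Lambda$ with $\eta'\ge0$, and let $C$ be a closed rational polyhedral cone. If $\eta\le0$ at the integer zeros of $\eta'$ in $C$, then $\eta\le N\eta'$ on $C$.*

**Proof:** (i) Write $f=a/h$. The Newton polytope $Q$ of $h$ contains that of $a$. Let $h'$ be the sum of the monomials with exponents in $nQ$. By Carathéodory's theorem, a lattice point of $(n+1)Q$ is a vertex of $Q$ plus a lattice point of $nQ$. So every monomial of $ah'$ occurs in $hh'$, and $Nhh'\pm ah'$ has nonnegative coefficients.

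(ii) Handelman's theorem [17] states that if all the initial forms of a real polynomial $a$, including $a$ itself, are positive on $\mathbb R_{>0}^n$, then $ah'$ has nonnegative coefficients for some nonzero $h'$ with nonnegative coefficients. It applies to the numerator of $f$. The conditions on $h'$ are rational linear inequalities, so $h'$ may be taken rational. Thus $f\in\mathcal G$, and positivity of the values gives $\operatorname{ord}f=0$.

(iii) By the proof of (i), it suffices to treat the functions $x^m/h$, where $m$ ranges over the exponents of one $h\in\mathbb N[x]$. Their joint values lie in the closure of the bounded set of vectors $(c^m/h(c))_m$ with $c>0$. Conversely, take a limit of these vectors along a sequence $c_\nu$, and let $Z$ index its nonzero coordinates. The orthogonal projection $b_\nu$ of $\log c_\nu$ on the span of $Z-Z$ converges to some $b$. For large $\nu$, the linear form $b_\nu-\log c_\nu$ is constant on $Z$ and larger on the other exponents. Choose an integer $w$ with the same property. The limit is the value at $(w,e^b)$.

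(iv) Divide $C$ into rational cones on which both functions are linear, and check integer generators of these cones. ∎

A general calculus has zero divisors, so elements of $\mathcal P$ cannot simply be evaluated in it. The next lemma chooses conditional supports consistently enough to make evaluation possible.

**Lemma 3** *Let $\alpha_1,\dots,\alpha_n$ be supports in a calculus $S$. Every finite subset of $\mathcal P$ lies in a subsemiring $\mathcal P'$ that contains the $\xi_j$ and has a homomorphism to $S$ with $\xi_j\mapsto\alpha_j$.*

**Proof:** Choose $\alpha_j'$ with $\alpha_j+\alpha_j'=1$. We consider complete simplicial fans in $\mathbb R^n$ that refine the orthants. Each ray has an integer generator $\rho$ and a label $\beta_\rho\in S$ with $\beta_\rho\le N$. For a maximal cone $\sigma$, put $\pi_\sigma=\prod_{\rho\notin\sigma}\beta_\rho$. We maintain the conditions

$$\alpha_j=\prod_\rho\beta_\rho^{\max(\rho_j,0)},\qquad\alpha_j'=\prod_\rho\beta_\rho^{\max(-\rho_j,0)},\qquad1\le N\sum_\sigma\pi_\sigma. \tag{2}$$

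They hold for the fan of orthants, with labels $\alpha_j$ and $\alpha_j'$ on the two rays of the $j$th axis.

An *edge* is a pair of generators $\rho,\rho'$ in a common cone. To subdivide it, insert the generator $\rho+\rho'$ and split every cone that contains the edge. Label the new ray by $\beta=\beta_\rho+\beta_{\rho'}$. Relabel $\rho,\rho'$ by the $\mu,\nu$ that (C) gives for $\beta_\rho,\beta_{\rho'}$.

The equalities in (2) persist because $\rho$ and $\rho'$ lie in one orthant. For the inequality there are three cases. A cone containing both generators is replaced by two cones, with products $\pi_\sigma\mu$ and $\pi_\sigma\nu$. A cone containing just one keeps its product. For a cone containing neither, the old product is $\beta$ times the new one. So the old sum is at most $N$ times the new sum.

Such subdivisions can make a given integral linear form $\ell$ have constant weak sign on each cone. Among the edges with $\ell(\rho)>0>\ell(\rho')$, subdivide one whose gap $\ell(\rho)-\ell(\rho')$ is largest. Any new edge on which $\ell$ changes sign has a smaller gap, since replacing $\rho+\rho'$ in it by $\rho$ or $\rho'$ gives an old such edge with a larger gap. Hence the process terminates.

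Do this for all differences of exponents in the numerators and denominators of the given elements. For each of these polynomials $p$ and each cone, one monomial of $p$ now minimizes $w\cdot m$ throughout the cone. Introduce a variable $z_\rho$ for each ray, and embed $\mathbb Q(x)$ in $\mathbb Q(z)$ by $x_j\mapsto\prod_\rho z_\rho^{\rho_j}$. Then

$$p\mapsto\tilde p(z)\prod_\rho z_\rho^{\operatorname{ord}_\rho p},$$

where $\tilde p\in\mathbb N[z]$ has, for every maximal cone $\sigma$, a monomial involving no ray of $\sigma$. Let $T$ be the multiplicative set of polynomials with this property. Let $\mathcal P'$ consist of the elements of $\mathcal P$ that become fractions with numerator in $\mathbb N[z]$ and denominator in $T$. The given elements belong to $\mathcal P'$ because their orders are nonnegative.

Let $\tilde p\in T$. Since the labels are bounded, there is a $d$ with $\pi_\sigma^d\le N\tilde p(\beta)$ for every $\sigma$. Raising the inequality in (2) to a high power gives $1\le N\tilde p(\beta)$, so $\tilde p(\beta)$ is invertible. The evaluation $z_\rho\mapsto\beta_\rho$ therefore defines a homomorphism on $\mathcal P'$.

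Finally, $\xi_j$ becomes $z^+/(z^++z^-)$, where $z^\pm=\prod_\rho z_\rho^{\max(\pm\rho_j,0)}$. The denominator is in $T$ because every cone lies in an orthant. By (2), this fraction evaluates to $\alpha_j$. ∎

Fix a finite system $\Sigma$ of equations $p_i=q_i$, $1\le i\le k$, between polynomials in the $\xi_j$. Put $s_i=p_i+q_i$ and discard the equations with $s_i=0$. Let $\equiv$ be the congruence that $\Sigma$ generates on $\mathcal P$. The quotient $\mathcal P_\Sigma$ is a calculus in which the $\xi_j$ solve $\Sigma$. A derivation of $p\equiv q$, or of $p+z\equiv q$, uses only finitely many elements of $\mathcal P$. Lemma 3 therefore gives the following.

**Corollary 1** *An equation or inequality between polynomials in the unknown supports holds for all solutions of $\Sigma$, in all calculi, if and only if it holds in $\mathcal P_\Sigma$.*

To compute in $\mathcal P_\Sigma$ we need to control linear relations at all points at once. Let $f_0,\dots,f_r\in\mathbb Q(x)$ have a common denominator and numerators of degree at most $d$. Put

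$$\mathcal M=\Big\{h\in\mathbb Q[x]^{r+1}:\sum_i h_if_i=0\Big\},\qquad D=(d+2)^{2^{n+r+3}}.$$

Given $w$ and a shift $\sigma\in\mathbb Z^{r+1}$, assign the weight $w\cdot m-\sigma_i$ to the monomial $x^m$ in entry $i$. Let $\operatorname{in}(h)$ be the part of the vector $h$ of least weight.

**Lemma 4** *There is a finite set $\mathcal M_0\subseteq\mathcal M$ of vectors of degree at most $D$ such that, for every point and shift, the space*

$$V=\Big\{H(0,c):H\in O_c^{r+1},\ \sum_iH_it^{\sigma_i}f_i^w=0\Big\}$$

*is spanned by the vectors $\operatorname{in}(h)(c)$ with $h\in\mathcal M_0$. It contains $\operatorname{in}(h)(c)$ for every $h\in\mathcal M$.*

**Proof:** If $h\in\mathcal M$ has least weight $\lambda$, then $H_i=t^{-\lambda-\sigma_i}h_i^w$ shows that $\operatorname{in}(h)(c)\in V$.

Conversely, take a relation $H$. After clearing denominators and expanding coefficients in a basis of $\mathbb R$ over $\mathbb Q$, we may suppose that its entries lie in $\mathbb Q[t,y]$. Substitute $y_j=t^{-w_j}x_j$ and write $t^{\sigma_i}H_i=\sum_\lambda t^{-\lambda}h_{\lambda,i}(x)$. Each $h_\lambda$ lies in $\mathcal M$. A term $t^ay^m$ of $H$ that contributes to $h_\lambda$ has weight $\lambda+a$ there. So $H(0,c)$ is the sum of the weight-$\lambda$ parts of the $h_\lambda$, evaluated at $c$, and each such part is zero or $\operatorname{in}(h_\lambda)$.

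To bound degrees, homogenize the numerators to forms $\tilde f_i$ of degree $d$ with a variable $x_0$. Consider the ideal of $\mathbb Q[x_0,x,z,e_0,\dots,e_r]$ generated by the forms $\tilde f_iz+x_0^de_i$. Its elements that are free of $z$ and linear in $e$ are exactly the $x_0^d\sum_ih_ie_i$ with $\sum_ih_i\tilde f_i=0$.

Order monomials by total degree, then by degree in $z$, then with smaller weight leading, and then lexicographically. Here $x_j$ has weight $w_j$, $e_i$ has weight $-\sigma_i$, and $x_0,z$ have weight $0$. Dubé [12] proved that, for any monomial order, an ideal generated in degree at most $\delta$ in $v$ variables has a Gröbner basis of degree at most $2(\delta^2/2+\delta)^{2^{v-1}}$. In our case this is at most $D$. The reduced basis is homogeneous both in total degree and in $(z,e)$.

Homogenize $h\in\mathcal M$ and divide $x_0^d\sum_ih_ie_i$ by this basis. Only basis elements free of $z$ and linear in $e$ are used, and no term of smaller weight appears. Setting $x_0=1$, we find that $\operatorname{in}(h)$ is a polynomial combination of initial parts of members of $\mathcal M$ of degree at most $D$. Those members form a finite-dimensional space, and weights can order their terms in only finitely many ways. So finitely many of them suffice. ∎

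For $0\ne h\in\mathcal M_0$, let $\hat h\in\mathcal B^{r+1}$ be $h$ divided by the sum of all the monomials that occur in it. With zero shift, the value of $\hat h$ at $(w,c)$ is a positive multiple of $\operatorname{in}(h)(c)$. Thus the values of the $\hat h$ span $V$ at every point.

We can now describe $\equiv$. The first ingredient is the exponent at which $\Sigma$ forces underflow:

$$\kappa(w)=\min\{\operatorname{ord}_ws_i:\operatorname{ord}_wp_i\ne\operatorname{ord}_wq_i\},\qquad\min\emptyset=\infty.$$

The second is the loss of precision at the scale of a nonzero $s\in\mathcal P$. Let $I_{w,c}(s)$ be the ideal of $O_c$ generated by the functions $g_i(s)^w$, where

$$g_i(s)=\frac{p_i-q_i}{s+s_i}\in\mathcal B.$$

**Lemma 5** *Let $p,q\in\mathcal P$ with $s=p+q\ne0$, and put $g=(p-q)/s$. The following are equivalent.*

(a) *$p\equiv q$.*

(b) *Every homomorphism from $\mathcal P_\Sigma$ to a floating-point calculus identifies $p$ and $q$.*

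(c) *At every point $(w,c)$ both of these conditions hold:*

(E1) *$\operatorname{ord}_wp=\operatorname{ord}_wq$, or both orders are at least $\kappa(w)$;*

(E2) *$g^w\in I_{w,c}(s)$.*

**Proof:** Clearly (a) implies (b).

*(b) implies (c).* Let $A$ be a finite-dimensional quotient of $O_c$, and let $\tau$ be the class of $t$. For any $K$ there is a homomorphism $\mathcal P\to F(A,\tau,K)$ that gives $f\ne0$ the exponent $\operatorname{ord}_wf$ and the mantissa $t^{-\operatorname{ord}_wf}f^w$.

If (E1) fails, take $A=0$ and $K=\operatorname{ord}_ws+1\le\kappa(w)$. This homomorphism satisfies $\Sigma$ and separates $p$ from $q$.

If (E2) fails, Krull's intersection theorem gives a finite-dimensional quotient $A$ of $O_c/I_{w,c}(s)$ in which $g^w\ne0$. Take $K=\operatorname{ord}_ws$. By (1), two elements $f,f'$ have the same image exactly when $t^{-m}(f-f')^w$ vanishes in $A$, where $m=\min(K,\operatorname{ord}_wf,\operatorname{ord}_wf')$. Up to a unit, this expression is $g_i(s)^w$ for the pair $p_i,q_i$, and it is $g^w$ for the pair $p,q$. So again $\Sigma$ holds and $p,q$ are separated.

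*(c) implies (a).* We first deduce from (E1) that

$$s\le Np\quad\text{and}\quad s\le Nq\quad\text{in }\mathcal P_\Sigma. \tag{3}$$

The orders of elements of $\mathcal P$ are the nonnegative functions in $\Lambda$ and the constant $\infty$. Write $\operatorname{ord}f\sim\operatorname{ord}f'$ if $f\le Nf'$ and $f'\le Nf$ in $\mathcal P_\Sigma$. By Lemma 2(i) this is well defined. It is a congruence for $\min$ and $+$. Put

$$\lambda=\operatorname{ord}s,\qquad\delta=|\operatorname{ord}p-\operatorname{ord}q|,$$

and define $\lambda_i,\delta_i$ in the same way from $p_i,q_i$. Let $\mathcal A$ be the set of orders $\eta$ with $\lambda\sim\lambda+\eta$. It is enough to show that $\delta\in\mathcal A$.

The set $\mathcal A$ is closed under sums. It is also closed downward, as one sees by taking minima. By Lemma 2(iv), it therefore contains any order that vanishes at the common integer zeros of finitely many of its members. This remains true for $\infty$, because every finite order vanishes at $w=0$.

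Both $\operatorname{ord}p_i$ and $\operatorname{ord}q_i$ are equivalent to $\lambda_i$, so $\lambda_i\sim\lambda_i+\delta_i$. With $\varepsilon_i=\max(\lambda_i-\lambda,0)$, it follows that $\lambda+\varepsilon_i\sim\lambda+\varepsilon_i+\delta_i$. Taking the minimum with $\lambda+\eta$ gives the rule

$$\min(\varepsilon_i,\eta)\in\mathcal A\ \Longrightarrow\ \min(\delta_i,\eta)\in\mathcal A. \tag{4}$$

For $J\subseteq\{1,\dots,k\}$, let $\eta_J$ be the minimum of $\delta$ and the $\delta_i$ with $i\in J$. We prove $\eta_J\in\mathcal A$ by downward induction on $J$. Condition (E1) says that wherever $\delta>0$, some $l$ has $\delta_l>0$ and $\varepsilon_l=0$. Hence the minimum of $\eta_J$ and the $\varepsilon_i$ with $i\in J$ is positive only where some $\eta_{J\cup\{l\}}$ with $l\notin J$ is positive. By induction this minimum belongs to $\mathcal A$. (For the full set $J$ it is identically zero.) Applying (4) once for each $i\in J$ gives $\eta_J\in\mathcal A$. The case $J=\emptyset$ proves (3).

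Next apply Lemma 4 to $g,g_1(s),\dots,g_k(s)$. By (E2), the function $U=\sum_{h\in\mathcal M_0}\hat h_0^2$ is positive at every point, so it is invertible in $\mathcal B$ by Lemma 2(ii). Also $Ug$ lies in the ideal of $\mathcal B$ generated by the $g_i(s)$. Hence $g=\sum_i(b_i-b_i')g_i(s)$ for some $b_i,b_i'\in\mathcal P$. With $\theta_i=s/(s+s_i)$, this reads

$$p+\sum_i\theta_i(b_iq_i+b_i'p_i)=q+\sum_i\theta_i(b_ip_i+b_i'q_i).$$

The two sums are congruent. They are at most $Ns$, because $\theta_is_i\le s$. By (3) and Lemma 1(iii), they cancel in $\mathcal P_\Sigma$. ∎

Call data (X1)–(X3) in a floating-point calculus a *floating-point agent*.

**Theorem 1** *A finite list of weak and strict preferences has an explanation if and only if there is a finite committee of floating-point agents such that every member holds every listed preference weakly, and each listed strict preference is strict for some member. One member for each strict preference is enough.*

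**Proof:** Given a committee, use the direct product of its calculi. The order of the product is componentwise, so it explains the list.

Conversely, take an explanation. Let $\Sigma$ express (X1)–(X3) and the weak forms of all the listed preferences. For each strict preference, some pair $p,q$ of corresponding utility components takes different values in the explanation. Corollary 1 gives $p\not\equiv q$. By Lemma 5, $\Sigma$ has a floating-point solution with $p\ne q$. This agent holds all the listed preferences weakly, and by Lemma 1(i) holds the chosen one strictly. ∎

The same proof shows that an inference from equations between supports to another equation is valid in every calculus exactly when it is valid in the floating-point calculi.

## 4 Testing behavior against symbolic probability

A record may also say that two acts are incomparable, and committees cannot always reproduce this. Suppose $\alpha+\beta=1$ and $2\beta=1$. In a floating-point calculus, $\alpha=\beta$ if $A\ne0$, and $\beta=1$ if $A=0$. So every committee has $\alpha\le\beta$.

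Now take the calculus $\{0\}\cup(\mathbb R_{>0}\times\mathbb Z)$, with ordinary arithmetic in the first coordinate and $(\min,+)$ in the second. The elements $\alpha=(\frac12,1)$ and $\beta=(\frac12,0)$ solve both equations but are incomparable. Each coordinate has a slack from $\alpha$ to $\beta$, but the slacks do not combine into an element of the calculus. We must find out when local slacks can be combined.

Fix $p,q\in\mathcal P$ with $q\ne0$. Put $f=p/q$, $g_i=g_i(q)$ and $I_{w,c}=I_{w,c}(q)$. Let

$$L=\{w:\operatorname{ord}_wq<\kappa(w)\}$$

be the set of directions in which $q$ is not forced to underflow. For integer $w\in L$, the possible exponents of the slack relative to $q$ form the set

$$J(w)=\{j\in\mathbb Z:\ \min(\operatorname{ord}_wf,j)=0,\text{ and }1-f^w\in t^jO_c^++I_{w,c}\text{ for all }c>0\}.$$

Let $D$ be the bound of Lemma 4 for the list $1-f,-1,g_1,\dots,g_k$. Enlarge it if necessary so that it bounds the degrees of the numerators of $p,q,p_i,q_i$ over a common denominator. A *cell* is a maximal set of $w\in\mathbb R^n$ on which all the forms $w\cdot m$, with $m\in\mathbb Z^n$ and $\|m\|_\infty\le2D$, have fixed signs. The set $L$ is a union of cells.

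**Lemma 6** *Each cell $C\subseteq L$ is of one of three kinds:*

- *blocked: $J(w)=\emptyset$ for all integer $w\in C$;*
- *rigid: $J(w)=\{\ell_C(w)\}$ for all integer $w\in C$;*
- *free: $J(w)=\{j:j\ge\ell_C(w)\}$ for all integer $w\in C$.*

*Here $\ell_C(w)=w\cdot m_C$ for an integer vector with $\|m_C\|_\infty\le D$.*

**Proof:** Apply Lemma 4 with shift $j$ on the entry $-1$. The condition on $1-f^w$ says that $V$ contains a vector whose first two entries are positive. So whether $j\in J(w)$ depends only on the cell of $w$ and on the position of $j$ among the *breakpoints* $w\cdot m$, $\|m\|_\infty\le D$. The breakpoints have a fixed order on $C$. It is therefore enough to examine one $w\in C\cap4\mathbb Z^n$.

Each interval between consecutive breakpoints now contains several integers. If $J(w)$ is a singleton, it must be a breakpoint.

Suppose instead that $J(w)$ contains $j<j'$. Then $\operatorname{ord}_wf=0$. Subtracting the two expressions for $1-f^w$ shows that $t^j$, and hence $1-f^w$, lies in every $I_{w,c}$. Thus

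$$J(w)=\{i\ge0:t^i\in I_{w,c}\text{ for all }c\},$$

which is closed upward. The generators $g_l^w$ are even functions of $t$. Taking odd parts of an expression for $t^{2i+1}$ in these generators and dividing by $t$ gives an expression for $t^{2i}$. So the least element of $J(w)$ is even. If it were not a breakpoint, it would be one more than a breakpoint, hence odd. ∎

**Theorem 2** *The inequality $p\le q$ holds in $\mathcal P_\Sigma$ if and only if either $p\equiv q$, or $q\ne0$ and the following conditions hold.*

(O1) *$\operatorname{ord}_wp\ge\kappa(w)$ for every integer $w\notin L$.*

(O2) *No cell in $L$ is blocked.*

(O3) *If $C,C'\subseteq L$ are cells and $C'$ is rigid, then $\ell_C\le\ell_{C'}$ on $\overline C\cap\overline{C'}$.*

*A record has an explanation if and only if some assignment of truth values to its inequalities makes the record true and has the following property: when $\Sigma$ expresses (X1)–(X3) and the inequalities marked true, no inequality marked false passes this test.*

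**Proof:** The second assertion follows from the first and Corollary 1, with $\mathcal P_\Sigma$ as the explanation. For the first, $p\le0$ is equivalent to $p\equiv0$. So let $q\ne0$. We show that (O1)–(O3) hold exactly when $p+z\equiv q$ for some nonzero $z\in\mathcal P$.

For the pair $p+z,q$, condition (E1) says that $\operatorname{ord}_w(p+z)$ is at least $\kappa(w)$ outside $L$ and equals $\operatorname{ord}_wq$ on $L$. Given this, (E2) is automatic outside $L$, because an equation that attains $\kappa(w)$ contributes a unit to the ideal. On $L$ we may replace the scale $p+z+q$ by $q$, since this changes the generators only by units. By Lemma 5, $p+z\equiv q$ is therefore equivalent to

$$\begin{aligned}&\operatorname{ord}_w(p+z)\ge\kappa(w)&&\text{at points with }w\notin L,\\&\operatorname{ord}_w(p+z)=\operatorname{ord}_wq\ \text{ and }\ (1-f-z/q)^w\in I_{w,c}&&\text{at points with }w\in L.\end{aligned} \tag{5}$$

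*Necessity.* Condition (O1) follows from (5). The function $\eta=\operatorname{ord}(z/q)$ satisfies $\eta(w)\in J(w)$ for integer $w\in L$, which gives (O2). By homogeneity and continuity, $\eta\ge\ell_C$ on $\overline C$, and $\eta=\ell_{C'}$ on $\overline{C'}$ when $C'$ is rigid. This gives (O3).

*Sufficiency.* We first choose the exponent of the slack. For each cell $C\subseteq L$, choose $\delta_C\in\Lambda$ that is nonnegative and vanishes exactly on $\overline C$. The sum of the violations of the inequalities that define $\overline C$ will do. Put

$$\eta=\max\Big(0,\ \max_{C\subseteq L}(\ell_C-N\delta_C)\Big).$$

Then $\eta\ge\ell_C$ on $C$. On the closure of a rigid cell $C'$ we have $\ell_{C'}\ge0$, and (O3) with Lemma 2(iv) gives $\ell_C-N\delta_C\le\ell_{C'}$. So $\eta(w)\in J(w)$ for every integer $w\in L$. Choose $z_0\in\mathcal P$ with $\operatorname{ord}z_0=\eta$.

We next choose the mantissa. Apply Lemma 4, with zero shift, to

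$$f_0=\frac{1-f}{1+f},\qquad f_1=\frac{-z_0}{1+f},\qquad g_1,\dots,g_k.$$

At every point, $V$ contains a vector whose first two entries are positive. On $L$ this holds because $\eta(w)\in J(w)$. Outside $L$ it holds because some $g_i^w$ is a unit. Put

$$\Gamma_{ab}=\sum_{h\in\mathcal M_0}\hat h_a\hat h_b\quad(a,b\in\{0,1\}),\qquad\Delta=\Gamma_{00}\Gamma_{11}-\Gamma_{01}^2.$$

For a finite family of vectors in $\mathbb R^2$ with these sums of products, the span contains a strictly positive vector exactly when

$$\Delta>0\quad\text{or}\quad\Gamma_{01}>0. \tag{6}$$

Thus (6), $\Gamma_{00}>0$ and $\Delta\ge0$ hold at every point. By Lemma 2(iii), $\Gamma_{01}+N\Delta$ is positive at every point. By Lemma 2(ii), $e=(\Gamma_{01}+N\Delta)/\Gamma_{00}$ belongs to $\mathcal P$ and has order $0$.

The pairs $(a,b)\in\mathcal B^2$ with $af_0+bf_1\in\sum_i\mathcal Bg_i$ form a $\mathcal B$-module. It contains every $(\hat h_0,\hat h_1)$. It therefore contains $(\Gamma_{00},\Gamma_{01})$ and $(\Gamma_{01},\Gamma_{11})$, then $(0,\Delta)$, and then $(1,e)$. It follows that $z=qez_0$ satisfies the second line of (5). The first line follows from (O1) and $\eta\ge0$. ∎

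The criterion involves only polyhedral cones and real polynomials, so it can be checked by an algorithm. In the next theorem the sets $\mathcal H$ and $\mathcal R$ and the acts are listed explicitly in the input.

**Theorem 3** *Deciding whether a record has an explanation is EXPSPACE-complete. It is already EXPSPACE-hard for lists of unconditional weak and strict preferences between bets.*

**Proof:** *Upper bound.* Run through the truth assignments in Theorem 2. The numbers of unknowns and equations, and the degrees of all the rational functions involved, are polynomial in the input size. So $\log D$ is at most exponential, both in Lemma 5 and in Theorem 2. We use the larger of the two bounds to define cells.

Every cell contains an integer vector with exponentially many bits. To get one, add a maximal linearly independent set of extreme rays of its closure, with generators given by Cramer's rule. We can therefore enumerate representatives of all cells in exponential space. Conditions (E1) and (O1) can be checked on representatives. So can (O3), once the kinds of the cells and the forms $\ell_C$ are known. These are found by taking a representative divisible by $4$ and testing every $j$ from $0$ to one more than the last breakpoint.

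It remains to test (E2), or $j\in J(w)$, for fixed $w$ and $j$ and all $c>0$. By Lemma 4, representatives suffice for (E2) as well. For each weight $\lambda$ of a term of degree at most $D$, consider the members of $\mathcal M$ of degree at most $D$ with no term of weight below $\lambda$. They form the kernel of an integer matrix of doubly exponential size. Take a basis and keep the parts of weight $\lambda$. By Lemma 4, the values of all these parts span $V$ at every $c$.

Form the polynomials $\Gamma_{ab}$ and $\Delta$ from these parts. Condition (E2) fails exactly when $\Gamma_{00}(c)=0$ for some $c>0$. By (6), the local condition for $j\in J(w)$ fails exactly when $\Delta(c)=0$ and $\Gamma_{01}(c)\le0$ for some $c>0$.

We use two known bounds. A kernel basis of an integer matrix can be computed in parallel time polylogarithmic in the size of the matrix [4]. An existential sentence over $\mathbb R$, given by a conjunction of $m$ sign conditions of degree $\delta$ in $n$ variables with $b$-bit coefficients, can be decided in parallel time $(\log b)(n\log(m\delta))^{O(1)}$ with $b^{2}(m\delta)^{O(n)}$ processors [22, Theorem 1.1]. Both times are singly exponential here. Such parallel computations can be simulated in space polynomial in their time [3]. As in [20], we recompute bits of the large intermediate objects when needed instead of storing them. The whole test thus uses exponential space.

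*Lower bound.* Mayr and Meyer [21] proved that deciding equality of two words in a finitely presented commutative monoid is EXPSPACE-hard. By naming subwords, we may assume that the generators are $z_1,\dots,z_m$, that the relations use words of length at most two, and that the question is whether $z_1=z_2$. We build a list that has an explanation exactly when $z_1\ne z_2$. This suffices because EXPSPACE is closed under complement.

Write the relations as binomials $f_l=0$, and put $f=z_0(z_1-z_2)$ with a new variable $z_0$. Substitute

$$z_j=(X_j-2)+\mathrm i\,(Y_j-2).$$

Write each of the polynomials $\operatorname{Re}f_l$ and $\operatorname{Im}f_l$ as a difference $q_i-p_i$, and write $\operatorname{Re}f=q-p$. We can choose these polynomials with natural coefficients bounded by an absolute constant $M\ge4$, and with positive constant terms. Rename the variables $X_j,Y_j$ as $V_1,\dots,V_n$. With $V_0=1$, all the polynomials become quadratic forms.

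Let $\mathcal H=\mathcal R=\{0,\dots,n\}\times\{1,\dots,M\}$. For each such form $e$, choose an event $[e]$ that has, for each term $cV_jV_k$ with $j\le k$, exactly $c$ worlds of the shape $((j,\cdot),(k,\cdot))$. The list makes four assertions.

1. The bets on $\omega\in\mathcal H$ and on $\omega'\in\mathcal R$ are indifferent whenever their first coordinates agree.
2. The bet on four fixed horse outcomes $(0,\cdot)$ is weakly preferred to the bet on any single horse outcome.
3. The bets on $[p_i]$ and $[q_i]$ are indifferent, for every $i$.
4. The bet on $[q]$ is strictly preferred to the bet on $[p]$.

Suppose the list has an explanation. By assertion 1, all outcomes $(j,\cdot)$ have the same support $\alpha_j$. By assertion 2, $1\le N\alpha_0$, so $V_j=\alpha_j/\alpha_0$ is defined and is at most $4$. The support of $[e]$ is $\alpha_0^2e(V)$. Hence $p_i(V)=q_i(V)$ and $p(V)\ne q(V)$.

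If $z_1=z_2$ in the monoid, then $q-p$ lies in the ideal of $\mathbb Z[V]$ generated by the $q_i-p_i$. Moving negative terms across gives $p(V)+\gamma=q(V)+\gamma$ with $\gamma\le N$. Since $p(V),q(V)\ge1$, Lemma 1(iii) gives a contradiction.

Conversely, suppose $z_1\ne z_2$. Finitely generated commutative monoids are residually finite [19], so $z_1\ne z_2$ in a finite quotient. They then differ in some local factor $\mathbb C\oplus\mathfrak m$ of the complex algebra of that quotient. In this factor write $z_j=\zeta_j+\nu_j$ with $\nu_j\in\mathfrak m$. Two powers of $z_j$ coincide, so $|\zeta_j|\le1$. Let $z_0=\zeta_0\in\{\pm1,\pm\mathrm i\}$ and $\nu_0=0$. In the real algebra $A=\mathbb R\oplus\mathfrak m$, put

$$X_j=2+\operatorname{Re}\zeta_j+\nu_j/2,\qquad Y_j=2+\operatorname{Im}\zeta_j-\mathrm i\nu_j/2.$$

Then $(X_j-2)+\mathrm i(Y_j-2)=z_j$ and $(X_j-2)-\mathrm i(Y_j-2)=\bar\zeta_j$. Since $f_l(z)=f_l(\bar\zeta)=0$, all the equations $p_i=q_i$ hold. Moreover,

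$$q-p=\tfrac12\big(\zeta_0(z_1-z_2)+\bar\zeta_0(\bar\zeta_1-\bar\zeta_2)\big).$$

This cannot vanish for both $\zeta_0=1$ and $\zeta_0=\mathrm i$. Choose $\zeta_0$ so that it is nonzero and has nonnegative real part. Put $\tau=q-p$ if that real part is zero, and $\tau=0$ otherwise.

In $F(A,\tau,0)$ we now have $p\le q$ and $p\ne q$. Every $V_j$ has real part in $[1,3]$, so $V_j$ and $4-V_j$ belong to $A^+$. Giving each outcome $(j,\cdot)$ the support $V_j/(M\sum_kV_k)$ explains the list. ∎

For standard probability, the existence of an explanation is an existential sentence over $\mathbb R$ and can be decided in PSPACE [5]. By the space hierarchy theorem, the symbolic problem is strictly harder. In particular, no system of conditions that can be checked in polynomial space characterizes the lists of Theorem 1.

## 5 Related works

Giang and Sandilya [15] and Weng [24] take the uncertainty calculus as given and derive a utility function. Here the calculus is one of the unknowns. Chu and Halpern [6] showed that generalized expected utility can represent any preference, so that model by itself excludes nothing. Our results measure what is excluded when beliefs and utilities share one arithmetic and conditioning is possible. Halpern's algebraic conditional plausibility measures [16] impose algebraic laws only on combinations that occur in a given space, whereas we impose them throughout the calculus. The existence of conditionals over a semiring is also studied in categorical probability [26].

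For numerical probability, the finite characterization is Scott's cancellation scheme [23]. Ibeling, Icard, Mierzewski and Mossé [18] analyze how multiplication changes the axiomatics and complexity of probabilistic reasoning. Theorem 1 has the form of Bewley's unanimity representation [1]. The coin example shows that its members cannot all be taken from totally ordered calculi, such as the order-of-magnitude calculi that Wilson's work [25] suggests.

The closest algebraic work concerns semifields, where every nonzero element is invertible. Fritz [14] proves separation theorems for preordered semifields and semirings, with real, tropical and dual numbers as test objects. The use of nilpotent mantissas has a precedent there, and the calculus at the start of Section 4 is an instance of his product of semifields. His numerical criteria yield asymptotic or catalytic comparisons. Ours decide exact consequences and allow zero divisors. Draisma, Metcalfe and Santschi [11] prove that the universal theory of totally ordered commutative monoids is decidable, which concerns one operation and a complete order. The truncated ranks in (E1) parallel the finite models of Blok and Ferreirim's theory of hoops [2].

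Several tools come from elsewhere. Lemma 3 combines Cox's homogeneous coordinates [7] with the edge subdivisions of De Concini and Procesi [9]. The use of initial modules together with Handelman's theorem follows Einsiedler, Mouat and Tuncel [13] and Dong [10], who decide whether a polynomial module contains a positive vector. Lemma 2(iii) is the standard compactness of the nonnegative part of a projective toric variety. The formula for $\eta$ in Theorem 2 is a piecewise linear version of the familiar Lipschitz extension formula. The complexity arguments build on those of Mayr and Meyer [20, 21] for polynomial ideals.

## 6 Conclusion

We have characterized the finite behavior that symbolic probability can explain. Weak and strict preferences are explicable exactly when a finite committee of floating-point agents produces them. Incomparability adds a question of whether local slacks can be combined, and Theorem 2 settles it. The resulting test is EXPSPACE-complete.

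The results assume that conditionals exist and that independent supports can always be multiplied. They do not address structures whose operations are defined only on the events of one fixed space. For elicitation, they show that an expert's choices can be checked against all calculi at once, and that a check which is efficient on every record must restrict either the calculus or the questions asked.
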